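# The Secretary Problem Between Submodular and Subadditive

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiple-choice secretary problem, $n$ applicants arrive in random order, and at most $k$ of them are hired irrevocably so as to maximize a set function. With unlimited computation, the best competitive ratio is constant for monotone submodular functions and polylogarithmic for monotone subadditive functions. We determine how the first bound turns into the second.

Suppose that a monotone subadditive function violates each submodular inequality by at most $\rho$ times the optimum. Consider algorithms that know $\rho$ and may ask any number of value queries about applicants already seen. We prove that their optimal competitive ratio, in the worst case over $k$, is

$$\Theta(1)\cdot\exp\Big(\Theta\big(\min\{\rho(\log\log n)^2,\ \log\log n\}\big)\Big).$$

In particular, a constant ratio is possible if and only if $\rho=O(1/(\log\log n)^2)$, whereas the usual element-by-element analysis needs $\rho=O(1/k)$. The upper bound extends to $\kappa$ knapsack constraints with an extra factor of $\kappa$. Our algorithm makes exponentially many queries, and we show that polynomially many do not suffice.

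## 1 Introduction

An employer who fills positions as candidates appear, or a buyer who answers offers as they come, must commit before seeing the whole market. The *secretary problem* is the basic model of such decisions. Applicants arrive in uniformly random order, and each is hired or rejected on the spot. With a single position, a simple stopping rule hires the best applicant with probability at least $1/e$ [10].

With $k$ positions, the value of the team is a set function $f$. Bateni, Hajiaghayi, and Zadimoghaddam [4], and independently Gupta et al. [12], gave constant-competitive algorithms when $f$ is submodular. The constants have since been improved [14]. For monotone functions, Abdi et al. [1] recently obtained the optimal ratio $e$ over all $k$, and the optimal limit $e/(e-1)$ as $k$ grows.

Bateni et al. also asked how far beyond submodularity a constant ratio can reach. For monotone *subadditive* functions, which satisfy $f(A\cup B)\le f(A)+f(B)$, they proved a lower bound of $\tilde\Omega(\sqrt n)$ against algorithms that make polynomially many queries of bounded size. Their hard function is *almost submodular*: its optimum is $\tilde\Theta(\sqrt n)$, and it violates no submodular inequality by more than 2. They took this as evidence that constant competitiveness essentially ends at submodular functions.

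That lower bound concerns the number of queries, and it holds offline as well. It leaves open how much submodularity is needed to cope with *irrevocable decisions*. Without a limit on queries, Rubinstein and Singla [20] obtained a polylogarithmic ratio for all monotone subadditive functions. We find the ratio throughout the range between the two classes.

Formally, let $N$ be a set of $n\ge16$ elements, and let $f:2^N\to\mathbb R_{\ge0}$ be monotone with $f(\emptyset)=0$. We say that $f$ has *defect* at most $\delta$ if

$$f(A)+f(B)\ \ge\ f(A\cup B)+f(A\cap B)-\delta\qquad\text{for all }A,B\subseteq N.\tag{1}$$

The algorithm knows $n$. It may query $f$ on any set of elements that have arrived, including rejected ones, and its running time is unrestricted. It is *$r$-competitive* if it always hires a feasible set and the expected value of that set is at least $\mathrm{OPT}/r$, where $\mathrm{OPT}$ is the largest value of a feasible set. Under knapsack constraints, the sizes of an element are revealed when it arrives. We write $\log$ for the binary logarithm and put $\ell:=\log\log n$.

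**Background on relaxations of submodularity** Additive violations of submodularity appear in the work of Krause, Singh, and Guestrin [15] on sensor placement. Charging $\delta$ for every element, as in the greedy analysis, loses an additive term of order $k\delta$. This is useful only when $\delta=O(\mathrm{OPT}/k)$, and we know of no earlier constant-competitive algorithm under (1) beyond that range.

Horel and Singer [13] study offline maximization of functions that are pointwise close to a submodular function. Condition (1) is weaker than pointwise closeness: Chierichetti, Dasgupta, and Kumar [7] show that it allows distance $\Omega(\delta\sqrt n)$ from every submodular function. Feldman and Izsak [11] treat secretary problems under a different relaxation, the supermodular degree. For additive and fractionally subadditive objectives under arbitrary downward-closed constraints, the optimal ratio is now known to be $\Theta(\log n)$ [19, 21, 22].

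**Our results and techniques** For $\rho>0$, put $\tau:=\min\{\rho\ell^2,\ell\}$. Our main theorem is the following.

**Theorem 1.** *There is an algorithm that, given $\rho$, is $\exp(O(1+\tau))$-competitive under any cardinality constraint for every monotone subadditive function of defect at most $\rho\cdot\mathrm{OPT}$. Under $\kappa$ knapsack constraints, its ratio is $\kappa\cdot\exp(O(1+\tau))$. It may make exponentially many queries.*

We prove Theorem 1 in Section 2. Every use of (1) costs $\delta$, which may far exceed the contribution of any single element. The analysis must therefore use (1) rarely, and on large sets.

The first ingredient is a robust form of the correlation gap [2, 6]. Suppose that a random solution of value about 1 consists of $Q$ pieces. Drawing the pieces from independent solutions instead costs a factor of $\exp(O(1+\delta\log^2Q))$ in the budget, provided that $\delta\log Q$ is small. We thus aim to assemble the team from $Q=\operatorname{polylog}(n)$ independent pieces.

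We do this in one of two ways.

- If good solutions keep using the same elements, a lightly regularized fractional optimum changes slowly as elements arrive, and we can follow it online.
- Otherwise, even a $1/\operatorname{polylog}(n)$ fraction of the input contains a complete good solution, so each piece can have a sample of its own. We show how to select online a set that is nearly a *random* piece of a good solution.

The dependence on $\rho$ and $n$ is optimal, up to the constants in the exponent.

**Theorem 2.** *For every $n\ge16$ and $\rho>0$ there is a cardinality constraint under which every algorithm, even with unlimited computation, has ratio at least $\frac1{12}\exp(\Omega(\tau))$ on monotone subadditive functions of defect at most $\rho\cdot\mathrm{OPT}$.*

We prove Theorem 2 in Section 3. The hard function is a logarithm of an $\ell_{1+\gamma}$ norm. The point is that its defect is of order $\gamma^2$ rather than $\gamma$.

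Below the threshold, subadditivity need not be assumed.

**Corollary 3.** *There is a constant $c>0$ such that, under any cardinality constraint, monotone functions with a known defect bound $\delta\le c\cdot\mathrm{OPT}/\ell^2$ admit a constant-competitive algorithm with unrestricted queries.*

Several of our tools are borrowed. The analysis backward in time follows Kesselheim and Tönnis [14], and obtaining stability by regularization is standard [5]. Conditioning on a few random draws to remove correlations is due to Montanari [17] and to Raghavendra and Tan [18]; we combine it with Marton's coupling [16]. The repeated squaring in Lemma 4 is inspired by Dütting, Kesselheim, and Lucier [9].

Section 4 shows that Theorem 1 cannot be achieved with polynomially many queries. Proofs omitted from the text are in Appendix A.

## 2 The almost submodular secretary problem

### 2.1 Algorithms

A *$p$-random subset* contains each element independently with probability $p$. An algorithm may give the elements independent, identically distributed labels and assume that they arrive sorted by label. To do so, it draws the labels in advance, sorts them, and hands them out in order of arrival.

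Scale all knapsack capacities to one, and let $s_e$ be the largest size of $e$ in any knapsack. A cardinality constraint is the case $\kappa=1$ and $s_e=1/k$. Every set with $s(S)\le1$ is feasible. With $c_e:=s_e/\kappa+1/n$, every feasible set has $c(S)\le2$.

**Parameters.** We fix a large absolute constant $A$, and then a small absolute constant $c_0$. We call $\rho$ *small* if $\rho\le c_0/\ell$, and *large* otherwise. Put $B:=1/20$ for small $\rho$ and $B:=1/(2\ln(2n)+2)$ for large $\rho$, and let $b:=B/24$.

Let $\Omega$ be the set of powers of two in $[b/n,1]$, and let $I:=|\Omega|$. Let $\lambda$ be the least power of two that is at least $A\log n$, and put

$$w:=\lambda^{-13},\qquad Q:=\lambda^{45},\qquad\beta:=I/Q,\qquad\alpha:=\lambda^{-55},\qquad d:=63\log\lambda .$$

For large $\rho$ put $C:=1$. For small $\rho$ put

$$\delta:=80\rho,\qquad R:=\lceil2\exp(4096\,\delta d^2/b)\rceil,\qquad C:=\lceil512R/b\rceil .$$

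Since $d=O(\ell)$, we have $R=\exp(O(1+\rho\ell^2))$. We choose $c_0\le1/360$ so small that $\delta\le b/(4096d)$ and $R\le3\log n$. Then $I$, $\ln(n+2)$, $1/b$, $R$, and $C+1$ are all $O(\log n)$, with constants independent of $A$. Taking $A$ large makes each of them at most any desired constant fraction of $\lambda$.

**The main algorithm.** With probability $1/2$, we run the classical secretary rule on the feasible singletons. Otherwise we proceed as follows.

1. Observe and reject a $1/2$-random subset, and let $W$ be the best feasible value in it. Stop if $W=0$. Replace $N$ by the remaining elements and $f$ by $\min\{f/W,1\}$.
2. Run a *marking procedure*, which gives each element a nonnegative mark on arrival. For small $\rho$, this is Algorithm 1 or Algorithm 3, with equal probability. For large $\rho$, it is Algorithm 2 with $U=N$.
3. Pack the elements with positive marks into consecutive batches, opening a new batch whenever the total size $s$ would exceed one. Hire one batch, whose index is drawn in advance uniformly from $\{1,\dots,\lceil6\kappa/(by^2)\rceil\}$. The number $y$ is supplied by Proposition 6.

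A mark is a cap on the credit that an element may receive. Accordingly, we define the value of a nonnegative vector $u$ by

$$\varphi(u):=\min_{T\subseteq N}\big[f(T)+u(N\setminus T)\big].$$

By monotonicity, the minimum is attained on a subset of the support of $u$. So $\varphi(u)$ can be computed once that support has arrived.

A *plan* is a vector $u\in(\Omega\cup\{0\})^N$ such that $u_e>0$ implies $s_e\le1$ and $u_e\ge bc_e$. It is a *$C$-plan* if $\|u\|_1\le C$. We write $u\vee u'$ for the coordinatewise maximum, which we call the *join*.

**Following a regularized optimum.** Put

$$\psi(x):=\int_0^x\ln\frac{1+\alpha}{t+\alpha}\,dt,\qquad\eta:=\frac b{8\ln(1+1/\alpha)},\qquad\varepsilon:=\frac b{1024}.$$

Let $L$ be the least power of two that is at least $8R^2/(\varepsilon^2\eta)$. Then $L=O(R^2d)$ and $2L\le\lambda^4$.

For a distribution on 1-plans supported in a set $U$, write $x(e,\omega):=\Pr[u_e=\omega]$, and consider the objective

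$$\mathbf E\,\varphi(u)+\eta\sum_{e\in U,\ \omega\in\Omega}\omega\,\psi(x(e,\omega)).\tag{2}$$

The second term lies in $[0,b/8]$. Since $\psi$ is strictly concave, all maximizers have the same marginals, which we denote by $x_U$.

> **Algorithm 1** Window Marking
>
> Assign each element independently to one of $2L$ consecutive windows, uniformly at random. Give mark 0 in the first $L$ windows.
>
> For $j=L+1,\dots,2L$, let $V$ be the union of the windows before $j$. Give each element $e$ of window $j$ the mark $\omega$ with probability $x_{V+e}(e,\omega)$, and the mark 0 with the remaining probability.

**Selecting a random piece.** For $\omega\in\Omega$, put $K_\omega:=C/\omega$ and $M_\omega:=\lceil K_\omega\lambda^{-35}\rceil$. An *$\omega$-draw* from a $C$-plan $u$ returns each element with $u_e=\omega$ with probability $1/K_\omega$. With the remaining probability it returns a null symbol $\bot$.

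Given a distribution on $C$-plans supported in $U$, take one plan $u$ from it, and let $t_1^\omega,t_2^\omega,\dots$ be independent $\omega$-draws from $u$. Consider the objective

$$\mathbf E\,\varphi(u)+\lambda^{-4}\sum_{\omega\in\Omega}\frac{H(t_1^\omega,\dots,t_{M_\omega}^\omega)}{M_\omega},\tag{3}$$

where $H$ is entropy in nats. The second term lies in $[0,\lambda^{-2}]$.

Fix a maximizer $\mu_U$, and let $P_U^\omega$ be the resulting law of the first $M_\omega$ draws. By strict concavity, this law is the same for all maximizers. For a sequence $D$ of fewer than $M_\omega$ draws, let $p_U^\omega(e\mid D)$ be the probability that the next draw is $e$, given the initial segment $D$. It never exceeds $1/K_\omega$. Lemma 9 shows that all conditional probabilities used below are well defined.

> **Algorithm 2** Block Marking
>
> **Input:** A set $U$, of which a $(1-w)$-random subset $V$ arrives first.
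>
> Give mark 0 to the elements of $V$. Choose $\omega\in\Omega$ and $j\in\{0,\dots,M_\omega-1\}$ uniformly. Let $D$ be the first $j$ entries of a sample from $P_V^\omega$, and put $m:=\beta K_\omega$.
>
> Independently give each $e\in U\setminus V$ the mark $\omega$ with probability
> $$\frac{1-\exp\big(-m\,p_{V+e}^\omega(e\mid D)\big)}w,$$
> and the mark 0 otherwise.

The displayed probability is at most $\beta/w\le1$. The last procedure combines many independent blocks.

> **Algorithm 3** Independent Blocks
>
> For $i=1,\dots,RQ$ independently, let $U_i$ be a $\lambda^{-50}$-random subset of $N$, and let $V_i$ be a $(1-w)$-random subset of $U_i$. Let the elements of $\bigcup_iV_i$ arrive first, and give them mark 0.
>
> Run Algorithm 2 independently on each pair $(U_i,V_i)$. Give each remaining element the largest mark that it receives in these runs.

### 2.2 Analysis

We start with two lemmas whose proofs are in the appendix. The first bound of Lemma 4 is known up to constants [8].

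**Lemma 4.** *Let $f$ be monotone and subadditive, with defect at most $\Delta$. For every set $O$ there are prices $p\ge0$ supported on $O$ such that $p(T)\le f(T)$ for all $T$, and*

$$p(O)\ \ge\ \max\Big\{\frac{f(O)}{2\ln(2n)+2},\ \ \frac{f(O)}{18}-\Delta\lceil\log\log2n\rceil\Big\}.$$

**Lemma 5.** *Let $f$ be monotone and subadditive, with defect at most $\delta$. For nonnegative vectors $u,u',Z$:*

*(a) $0\le\varphi(u)\le f(\operatorname{supp}u)$ and $\varphi(u)-\varphi(u')\le\|(u-u')_+\|_1$. In particular, $\varphi$ is monotone.*

*(b) $\varphi(u\vee u')\le\varphi(u)+\varphi(u')$.*

*(c) $\varphi(Z\vee u\vee u')+\varphi(Z)\le\varphi(Z\vee u)+\varphi(Z\vee u')+\delta$.*

*(d) If the entries of $u$ are kept independently, each with probability at least $1/2$, the expected value of the result is at least $\varphi(u)/2$.*

The work lies in the following statement about the normalized instance.

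**Proposition 6.** *Suppose that $f\le1$ is monotone and subadditive, that it has defect at most $\delta$ if $\rho$ is small, and that some 1-plan $u^\circ$ has $\varphi(u^\circ)\ge b$. Then the vector $u$ of marks satisfies $\mathbf E\varphi(u)\ge y$ and $\mathbf E\|u\|_1\le1/y$. Here $y=R^{-O(1)}$ for small $\rho$, and $y=\lambda^{-O(1)}$ for large $\rho$.*

*Proof of Theorem 1 from Proposition 6.* Let $O$ be optimal. Lemma 4 and the choice of $B$ give prices that we may scale so that $p(O)=B\cdot\mathrm{OPT}$. If some price is at least $p(O)/32$, the classical rule earns $\Omega(B\cdot\mathrm{OPT})$, which suffices.

Otherwise, the price of the observed set has variance at most $p(O)^2/128$. By Chebyshev's inequality, with probability at least $7/8$ both the observed set and its complement have price at least $p(O)/4$. Condition on such a split. Then $B\cdot\mathrm{OPT}/4\le W\le\mathrm{OPT}$.

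Truncation at $W$ preserves monotonicity and subadditivity. It also preserves (1). Indeed, if $f(A)$ or $f(B)$ is at least $W$, the inequality follows from monotonicity, and otherwise only its right side decreases. So the normalized function has defect at most $4\rho/B$, which equals $\delta$ for small $\rho$.

Restrict $p/W$ to the remaining elements, and scale it down to total $B/4=6b$. Round its entries down to powers of two, and erase those below $bc_e$. Since $c(O)\le2$, the result is a 1-plan $u^\circ$ of total at least $3b-2b=b$. It satisfies $u^\circ(T)\le f(T)$ for all $T$, so $\varphi(u^\circ)\ge b$, and Proposition 6 applies.

The marks form a plan, so the marked elements have total size at most $\kappa\|u\|_1/b$. Any two consecutive batches have total size greater than one. The expected number of batches is therefore at most $3\kappa/(by)$. By Markov's inequality, the number exceeds $\lceil6\kappa/(by^2)\rceil$ with probability at most $y/2$.

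As $f\le1$, the union of the first $\lceil6\kappa/(by^2)\rceil$ batches has expected value at least $y/2$. By subadditivity, the hired batch has expected value $\Omega(by^3/\kappa)$. In the original units, this is $\Omega(Bby^3/\kappa)\cdot\mathrm{OPT}$. The theorem follows, because $\tau\ge c_0\ell$ when $\rho$ is large. ∎

We assume the hypotheses of Proposition 6 for the rest of this section. We will use the following identity twice. If $V$ is a $(1-t)$-random subset of $U$, then for any function $F$,

$$\mathbf E\sum_{e\in U\setminus V}F(V+e,e)=\frac t{1-t}\,\mathbf E\sum_{e\in V}F(V,e).\tag{4}$$

#### 2.2.1 Making the pieces independent

The next lemma is the source of the term $\rho\ell^2$.

**Lemma 7.** *Let $Y_1,Y_2,\dots$ be random nonnegative vectors that are independent and identically distributed conditionally on a random variable $z$. Let $Y_1',Y_2',\dots$ be independent, each with the unconditional law of $Y_1$. Suppose that $h\ge1$, that $\mathbf E\varphi(Y_1\vee\dots\vee Y_{2^h})\ge v$, and that $0<\delta\le v/(4h)$. Then for every integer $r\ge2\exp(4\delta h^2/v)$,*

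$$\mathbf E\varphi(Y_1'\vee\dots\vee Y_{r2^h}')\ \ge\ v/4 .$$

*Proof.* Let $X(g,s)$ be the join of $g$ independent groups, each consisting of $s$ samples that share one value of $z$. Call a random vector $X$ *$(a,v')$-good* if, for every fixed $Z$,

$$\mathbf E\varphi(Z\vee X)-\varphi(Z)\ \ge\ a\,(v'-\varphi(Z)).$$

By monotonicity, $X(1,2^h)$ is $(1,v)$-good. If $X(g,s)$ is $(a,v')$-good with $0<a\le1$, two operations are available.

- *Halving.* The vector $X(g,s)$ is the join of two vectors, each distributed as $X(g,s/2)$. By Lemma 5(c), $X(g,s/2)$ is $(a/2,\ v'-\delta/a)$-good.
- *Doubling.* Applying the definition to two independent copies in turn shows that $X(2g,s)$ is $(2a-a^2,\ v')$-good.

Put $a^*:=2\delta h/v\le1/2$. Repeat the following $h$ times: halve once, and then double as long as $a<a^*$. Each halving starts with $a\ge a^*$, so it lowers $v'$ by at most $v/(2h)$. Each doubling multiplies $a$ by at least $3/2$, so at most two doublings follow each halving.

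The quantity $a/(gs)$ starts at $2^{-h}$. Halving leaves it unchanged, and doubling multiplies it by $1-a/2\ge\exp(-a^*)$. At the end we have

$$s=1,\qquad v'\ge v/2,\qquad g/a\le2^h\exp(2ha^*).$$

The join of $\lceil1/a\rceil$ independent copies of $X(g,1)$ uses at most $2g/a\le r2^h$ independent samples. Its expected value is at least $(1-1/e)v'\ge v/4$. ∎

For small $\rho$, our parameters allow $r=R$ whenever $h\le d$ and $v\ge b/1024$.

#### 2.2.2 Concentrated instances

Call the instance *diffuse* if some distribution on 1-plans has $\mathbf E\varphi(u)\ge b/8$ and $\Pr[u_e=\omega]\le\alpha$ for all $e\in N$ and $\omega\in\Omega$. Otherwise call it *concentrated*.

**Lemma 8.** *For small $\rho$, the marks of Algorithm 1 satisfy $\mathbf E\|u\|_1\le1$. If the instance is concentrated, they also satisfy $\mathbf E\varphi(u)=\Omega(R^{-7})$.*

*Proof.* Fix $j>L$, and condition on the contents and marks of all later windows. This fixes the union $U$ of the first $j$ windows and the vector $Z$ of later marks. Those marks do not depend on how $U$ is divided into windows. Hence $V$ is still a $(1-1/j)$-random subset of $U$.

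Let $X$ be the vector of marks in window $j$. By (4), $\mathbf E\|X\|_1\le1/(j-1)\le1/L$, which gives the first claim.

Write $x:=x_U$, and call a pair $(e,\omega)$ *heavy* if $x(e,\omega)>\alpha$. Define $X'$ by giving each element of window $j$ the mark $\omega$ with probability $x(e,\omega)$, using heavy pairs only. The entries of $X'$ are independent, and $\Pr[X'_e=\omega]=x(e,\omega)/j$ for heavy pairs.

*Step 1: $X$ is almost as good as $X'$.* Let $G$ be the maximum of (2) for $U$ minus its maximum for $V$. Restricting an optimal distribution for $U$ to $V$ shows that $\mathbf EG\le(1+b/8)/j\le2/L$.

Conversely, an optimal distribution for $V$ is feasible for $U$. Along the segment toward it from the optimum for $U$, the objective has nonpositive initial derivative. Since $\psi''(t)=-1/(t+\alpha)$, we get

$$G\ \ge\ \frac\eta2\sum\frac{\omega\,(x-x_V)^2}{\max\{x,x_V\}+\alpha}\ \ge\ \frac\eta4\sum_{\text{heavy}}\frac{\omega\,(x-x_V)_+^2}x,$$

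where the sums are over pairs. As $\sum\omega x\le1$, Cauchy–Schwarz gives $\sum_{\text{heavy}}\omega(x-x_V)_+\le\sqrt{4G/\eta}$.

Couple the two marks of each element so that they agree as often as possible. By (4),

$$\mathbf E\|(X'-X)_+\|_1\ \le\ \frac1{j-1}\,\mathbf E\sqrt{4G/\eta}\ \le\ \frac1L\sqrt{\frac8{L\eta}}\ \le\ \frac\varepsilon{RL}.\tag{5}$$

*Step 2: $X'$ is valuable.* Call $U$ *rich* if the restriction of $u^\circ$ to $U$ has value at least $b/2$. The first $L$ windows form a $1/2$-random subset. By symmetry and Lemma 5(b), $U$ is rich with probability at least $1/2$.

Suppose that $U$ is rich. An optimal distribution for (2) then has expected value at least $3b/8$. Its restriction to non-heavy pairs has expected value below $b/8$, because the instance is concentrated. By Lemma 5(b), its restriction to heavy pairs has expected value at least $b/4$.

Let $z$ be a random plan from this last distribution, and put $Q_2:=\lambda^{63}$. Obtain $Y_i$ by keeping each entry of $z$ independently with probability $1/Q_2$. By Lemma 5(d), Lemma 7 applies with $v=b/8$. Thus the join of $RQ_2$ independent samples has expected value at least $b/32$.

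Let $Y$ be the join of $q:=Q_2/(2L)$ independent samples. Splitting the $RQ_2$ samples into $2RL$ such groups and using Lemma 5(c) gives

$$\mathbf E\varphi(Z\vee Y)-\varphi(Z)\ \ge\ \frac{b/32-\varphi(Z)}{2RL}-\delta .\tag{6}$$

If $Z=0$, Lemma 5(b) gives the same bound without $\delta$.

Given the $q$ underlying plans, the entries of $Y$ are independent. Moreover $\Pr[Y_e=\omega]\le n_{e,\omega}/Q_2$, where $n_{e,\omega}$ counts the plans whose entry at $e$ is $\omega$. For a heavy pair, this count is binomial with mean $qx(e,\omega)$, and $q/Q_2\le1/j$. We can therefore couple $Y$ and $X'$ entry by entry so that

$$\mathbf E\|(Y-X')_+\|_1\ \le\sum_{\text{heavy}}\frac{\omega\sqrt{qx}}{Q_2}\ \le\ \frac1{2L\sqrt{q\alpha}}\ \le\ \frac\varepsilon{RL}.\tag{7}$$

Here we used $\sqrt x\le x/\sqrt\alpha$ and $q\alpha\ge\lambda^4$.

*Step 3: summing over the windows.* Let $y_j$ be the expected value of the marks in windows $j,\dots,2L$, with $y_{2L+1}=0$. If $U$ is not rich, the gain from $X$ is still nonnegative. Combining (5), (6), and (7), and removing the conditioning, we obtain

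$$y_j-y_{j+1}\ \ge\ \frac{3b/256-y_{j+1}}{2RL}-\delta,$$

with no $\delta$ when $j=2L$. If $y_{L+1}\ge b/256$, we are done. Otherwise,

$$y_{L+1}\ \ge\ \max\Big\{\frac b{256R}-L\delta,\ \ \frac b{256RL}\Big\}.$$

If $L\delta\le b/(512R)$, the first term suffices. If not, $L=O(R^2d)$ gives $\delta d=\Omega(R^{-3})$. The definition of $R$ gives $\delta d^2=O(R)$, so $d=O(R^4)$ and $L=O(R^6)$. The second term then suffices. ∎

#### 2.2.3 A single block

We first show that the laws $P_U^\omega$ are stable. We write $\mathrm{KL}$ for relative entropy.

**Lemma 9.** *For every $U$ there are numbers $z_e\ge0$ with $\sum_{e\in U}z_e\le\lambda^5$ such that, for all $U'\subseteq U$ and $\omega\in\Omega$,*

$$\mathrm{KL}(P_{U'}^\omega\,\|\,P_U^\omega)\ \le\ M_\omega\sum_{e\in U\setminus U'}z_e .$$

*Proof.* Write $J$ for the objective (3). For $u\sim\mu_U$, put

$$z_e:=\lambda^4\,\mathbf Eu_e+\sum_\omega H(\mathbf 1[t_1^\omega=e]).$$

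An indicator with mean $x$ has entropy at most $x\ln(1/x)+x$. Hence $\sum_ez_e\le\lambda^4C+I(\ln(n+1)+1)\le\lambda^5$.

Erasing $U\setminus U'$ from a plan replaces those elements by $\bot$ in its draws. The original draws can be recovered from the new ones together with the indicators $\mathbf 1[t_i^\omega=e]$ for the erased $e$. With Lemma 5(a), this gives

$$J(\mu_U)-J(\mu_{U'})\ \le\ \lambda^{-4}\sum_{e\in U\setminus U'}z_e .$$

For laws $P,P'$ and $P_s:=(1-s)P+sP'$, we have $H(P_s)\ge(1-s)H(P)+sH(P')+s\,\mathrm{KL}(P'\|P_s)$. Apply this to the mixture $(1-s)\mu_U+s\mu_{U'}$, whose objective is at most $J(\mu_U)$. Dividing by $s$ and letting $s\to0$ gives

$$J(\mu_U)-J(\mu_{U'})\ \ge\ \lambda^{-4}\sum_\omega\frac{\mathrm{KL}(P_{U'}^\omega\|P_U^\omega)}{M_\omega}.$$

The lemma follows from the two bounds. ∎

Define the *ideal block* $Y$ for $U$ as follows. Draw $V$ and $\omega$ as in Algorithm 2, and draw $u\sim\mu_V$. Keep each entry of $u$ that equals $\omega$ independently with probability $1-\exp(-\beta)$, and erase all other entries. The ideal block consists of elements that have already been rejected. The next lemma shows that Algorithm 2 does nearly as well with new ones.

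**Lemma 10.** *For every set $U$ and every fixed vector $Z$, the marks $X$ of Algorithm 2 satisfy*

$$\mathbf E\varphi(Z\vee X)\ \ge\ \mathbf E\varphi(Z\vee Y)-O(\beta C\lambda^{-4})\qquad\text{and}\qquad\mathbf E\|X\|_1=O(C/Q).$$

*Proof.* Fix $\omega$ and drop it from the notation. The set function $g(S):=\varphi(Z\vee\omega\mathbf 1_S)/\omega$ is monotone, and adding an element raises it by at most one. For a vector $v\ge0$, let $\operatorname{Poi}(v)$ be the random set containing each $e$ independently with probability $1-\exp(-v_e)$.

We transform the marked set into the ideal block in four steps, each raising $\mathbf Eg$ by at most $O(m\lambda^{-4})$. This proves the first claim, since $\omega m=\beta C$.

We need two consequences of Lemma 9. First, $\mathbf E\,\mathrm{KL}(P_V\|P_U)\le Mw\lambda^5=M\lambda^{-8}$. The length of $D$ is uniform, so the chain rule and Pinsker's inequality give

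$$\mathbf E\,d_{\rm TV}\big(p_V(\cdot\mid D),\,p_U(\cdot\mid D)\big)\ \le\ \lambda^{-4}.\tag{8}$$

Second, the variational formula for relative entropy gives $\mathbf E_{P'}\zeta\le2\,\mathbf E_P\zeta+\mathrm{KL}(P'\|P)$ for $0\le\zeta\le1$. Thus, for every fixed $V$ and all functions $\zeta_e$ with values in $[0,1/K]$,

$$\sum_{e\in V}\mathbf E_{D\sim P_{V-e}}\zeta_e(D)\ \le\ 2\sum_{e\in V}\mathbf E_{D\sim P_V}\zeta_e(D)+2\lambda^{-30}.\tag{9}$$

Indeed, if $M=1$ then $D$ is empty and (9) is trivial. Otherwise $M\le2K\lambda^{-35}$, and the relative entropies contribute at most $M\lambda^5/K$.

*Step 1: replacing $p_{V+e}$ by $p_U$.* Making this replacement in the marking probabilities raises $\mathbf Eg$ by at most

$$\frac mw\,\mathbf E\sum_{e\in U\setminus V}\big(p_U(e\mid D)-p_{V+e}(e\mid D)\big)_+ .$$

By (4), this equals

$$\frac m{1-w}\,\mathbf E\sum_{e\in V}\mathbf E_{D\sim P_{V-e}}\big(p_U(e\mid D)-p_V(e\mid D)\big)_+ ,$$

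which is $O(m\lambda^{-4})$ by (9) and (8).

*Step 2: removing the restriction to $U\setminus V$.* For a fixed sequence $D$, let $G_D(V)$ be the expectation of $g$ on the set obtained after Step 1. Averaging over $V$ with $D$ held fixed gives

$$\overline G_D=\mathbf Eg\big(\operatorname{Poi}(m\,p_U(\cdot\mid D))\big).$$

The actual $D$ depends on $V$, so we bound the deviation for all $D$ at once.

Changing whether $e$ belongs to $V$ changes $G_D(V)$ by at most $m\,p_U(e\mid D)/w$. The squares of these numbers sum to at most $m^2/(w^2K)$. There are at most $(n+2)^{M-1}$ sequences $D$, and $M-1\le K\lambda^{-35}$. McDiarmid's inequality and the standard bound on a maximum of subgaussian variables give

$$\mathbf E\max_D\big(\overline G_D-G_D(V)\big)\ \le\ \frac mw\sqrt{\frac{(M-1)\ln(n+2)}{2K}}\ \le\ m\lambda^{-4}.$$

We may therefore pass to the set $\operatorname{Poi}(m\,p_U(\cdot\mid D))$.

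*Step 3: replacing $p_U$ by $p_V$.* By (8), passing to $\operatorname{Poi}(m\,p_V(\cdot\mid D))$ raises $\mathbf Eg$ by at most $m\lambda^{-4}$.

*Step 4: drawing from a single plan.* Fix $V$. The set from Step 3 consists of $T$ independent draws from $p_V(\cdot\mid D)$, with null symbols discarded, where $T$ is Poisson with mean $m$. Regard $D$ as the first $j$ terms of the infinite sequence $t_1,t_2,\dots$ of draws from one plan $u\sim\mu_V$. The set formed by $t_{j+1},\dots,t_{j+T}$ is distributed as the support of the ideal block.

Put $h_i:=H(t_{i+1}\mid t_1,\dots,t_i)$. By exchangeability, $h_i$ is nonincreasing, and $h_0\le\ln(n+1)$. Also by exchangeability, the law of $t_{j+i+1}$ given all earlier draws has expected relative entropy $h_j-h_{j+i}$ with respect to $p_V(\cdot\mid D)$. Averaged over $j$, this is at most $i\ln(n+1)/M$.

Generate the two sequences of $T$ draws one position at a time, using a maximal coupling at each position. By Pinsker's inequality, the expected number of disagreements is at most

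$$\mathbf E\sum_{i=0}^{T-1}\sqrt{\frac{i\ln(n+1)}{2M}}\ \le\ m\sqrt{\frac{m\ln(n+1)}{2M}}\ \le\ m\lambda^{-4}.$$

Here we used $\mathbf E\big[T\sqrt{(T-1)_+}\big]=m\,\mathbf E\sqrt T\le m^{3/2}$ and $m/M\le\beta\lambda^{35}\le\lambda^{-9}$. This proves the first claim.

For the second claim, apply (4) and then (9) with $\zeta_e=p_V(e\mid D)$. For the fixed $\omega$, we get

$$\mathbf E\|X\|_1\ \le\ \frac{2\omega m}{1-w}\big(\Pr[t_1\ne\bot]+\lambda^{-30}\big)=\frac{2\beta}{1-w}\big(\omega\,\mathbf E|\{e:u_e=\omega\}|+C\lambda^{-30}\big).$$

The average over $\omega$ is $O(\beta C/I)=O(C/Q)$. ∎

We also record that $Q$ ideal blocks from the same plan recover much of it. Given $u$, let $Y_1,\dots,Y_Q$ be independent ideal blocks, each with its own $\omega$. Each weight is chosen $1/\beta$ times in expectation. By Chebyshev's inequality, every weight is chosen at least $0.7/\beta$ times, except with probability at most $12\beta I$. In that case the entries of $u$ are kept independently, each with probability at least $1/2$. So Lemma 5(d) gives

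$$\mathbf E\big[\varphi(Y_1\vee\dots\vee Y_Q)\mid u\big]\ \ge\ \varphi(u)/3 .\tag{10}$$

#### 2.2.4 Diffuse instances

**Lemma 11.** *For small $\rho$, the marks of Algorithm 3 satisfy $\mathbf E\|u\|_1=O(R^2)$. If the instance is diffuse, they also satisfy $\mathbf E\varphi(u)\ge b/8192$.*

*Proof.* By Lemma 10, the $RQ$ blocks have expected total weight $O(RC)=O(R^2)$.

Now let the instance be diffuse. We first show that each $V_i$ contains a good plan on average. Put $Q_1:=\lambda^{51}$. Draw $RQ_1$ independent plans from the distribution that witnesses diffuseness, and keep each entry of each plan independently with probability $1/Q_1$. By Lemma 5(d) and Lemma 7 with $v=b/16$, their join has expected value at least $b/64$.

Erase every element that lies in the support of two or more of the original plans. An element lies in the support of a given plan with probability at most $I\alpha$. So the expected weight erased is at most $R\cdot RQ_1I\alpha\le1/\lambda$. Call the resulting plan $u^*$.

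Given the original plans, each remaining element is kept in $u^*$ independently with probability $1/Q_1$. Each element belongs to $V_i$ independently with at least this probability, so we can couple $u^*$ to be supported in $V_i$. Since $\mathbf E\|u^*\|_1\le R$, it fails to be a $C$-plan with probability at most $b/512$. By the optimality of $\mu_{V_i}$ for (3), a plan $z\sim\mu_{V_i}$ satisfies

$$\mathbf E\varphi(z)\ \ge\ \frac b{64}-\frac1\lambda-\frac b{512}-\frac1{\lambda^2}\ \ge\ \frac b{256}.$$

By (10), Lemma 7 applies to the ideal blocks of $z$ with $v=b/1024$. Hence the join of $RQ$ independent ideal blocks has expected value at least $b/4096$.

Let $X_i$ be the output of Algorithm 2 on $(U_i,V_i)$, including the marks it would give to elements of the other sets $V_{i'}$. These vectors are independent. Using Lemma 10, we replace the ideal blocks by them one at a time, at a total cost of

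$$O(RQ\beta C\lambda^{-4})=O(RIC\lambda^{-4})=O(1/\lambda).$$

Finally, an element marked in $X_i$ belongs to another $V_{i'}$ with probability at most $RQ\lambda^{-50}\le\lambda^{-4}$, independently of $X_i$. Erasing these marks costs $O(R^2\lambda^{-4})$. For large $A$, the two costs total at most $b/8192$. ∎

*Proof of Proposition 6.* For small $\rho$, combine Lemmas 8 and 11.

For large $\rho$, the restriction of $u^\circ$ to $V$ has expected value at least $b/2$. So a plan drawn from $\mu_V$ has expected value at least $b/2-\lambda^{-2}\ge b/4$. By (10) and Lemma 5(b), one ideal block has expected value at least $b/(12Q)$. Lemma 10, which does not use the defect, shows that the marks have expected value at least

$$\frac b{12Q}-O\Big(\frac{\lambda^{-3}}Q\Big)\ \ge\ \frac b{24Q}.$$

It also bounds their expected weight by $O(1/Q)$. ∎

## 3 Hardness result

We now prove Theorem 2. The instance uses the random groups of Babaioff, Immorlica, and Kleinberg [3]. The objective is a smooth version of the logarithm of the largest intersection with a group, an example considered in [7].

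Let $k$ be the largest integer with $k^{k+1}\le n$, so that $\ln k=\Theta(\ell)$. Form $k^k$ disjoint groups of $k$ elements. Declare each of these elements *live* independently with probability $1/k$. No other element is live. For a set $S$, let $\sigma(S)$ be the vector that counts its live elements in each group. Define

$$\gamma:=\min\Big\{1,\frac{\rho\ln k}{16}\Big\},\qquad f(S):=\ln\Big(1+\frac{\|\sigma(S)\|_{1+\gamma}}{k^{1-\gamma/4}}\Big).$$

This function is monotone. It is subadditive by the triangle inequality and the subadditivity of $\ln(1+t)$.

**Lemma 12.** *The function $f$ has defect at most $4\gamma^2$.*

*Proof.* Fix sets $S$ and $T$, and write $\sigma(S\cap T)=c$, $\sigma(S)=c+x$, and $\sigma(T)=c+y$. We may assume that $x,y\ne0$, since otherwise (1) holds with no error. Let $\pi(t):=t^{1+\gamma}$. For each group $g$, put

$$a_g:=\pi(c_g+x_g)-\pi(c_g),\qquad a_g':=\pi(c_g+y_g)-\pi(c_g),$$

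and define $r_g$ by $\pi(c_g+x_g+y_g)=\pi(c_g)+a_g+a_g'+r_g$. Since $c_g+s+t\ge\sqrt{(c_g+s)(c_g+t)}$ and $\gamma\le1$,

$$\begin{aligned}0\le r_g&=\gamma(1+\gamma)\int_0^{x_g}\!\!\int_0^{y_g}(c_g+s+t)^{\gamma-1}\,dt\,ds\\&\le\frac{4\gamma}{1+\gamma}\Big(\sqrt{\pi(c_g+x_g)}-\sqrt{\pi(c_g)}\Big)\Big(\sqrt{\pi(c_g+y_g)}-\sqrt{\pi(c_g)}\Big)\ \le\ 4\gamma\sqrt{a_ga_g'}.\end{aligned}$$

Let $P,a,a',r$ be the sums of $\pi(c_g),a_g,a_g',r_g$ over the groups. By Cauchy–Schwarz, $r\le4\gamma\sqrt{aa'}$.

The function $F(t):=1+t^{1/(1+\gamma)}/k^{1-\gamma/4}$ is increasing and concave. Define $\xi,\xi'$ by $F(P+a)=(1+\xi)F(P)$ and $F(P+a')=(1+\xi')F(P)$. Concavity gives

$$F(P+a+a')\le(1+\xi+\xi')F(P)\qquad\text{and}\qquad F'(P+a+a')\le F(P)\min\Big\{\frac\xi a,\frac{\xi'}{a'}\Big\}.$$

Hence $F(P+a+a'+r)\le(1+\xi+\xi'+4\gamma\sqrt{\xi\xi'})F(P)$. It follows that

$$f(S\cup T)+f(S\cap T)-f(S)-f(T)\ \le\ \ln\frac{1+\xi+\xi'+4\gamma\sqrt{\xi\xi'}}{1+\xi+\xi'+\xi\xi'}\ \le\ \big(4\gamma\sqrt{\xi\xi'}-\xi\xi'\big)_+\ \le\ 4\gamma^2.\qquad∎$$

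*Proof of Theorem 2.* Let $\mathcal E$ be the event that some group is entirely live. It has probability at least $1-1/e$. On $\mathcal E$,

$$\mathrm{OPT}\ \ge\ \ln(1+k^{\gamma/4})\ \ge\ \max\{\ln2,\ \tfrac\gamma4\ln k\}.$$

By Lemma 12, the defect is then at most $(16\gamma/\ln k)\,\mathrm{OPT}\le\rho\cdot\mathrm{OPT}$.

Consider any algorithm on the unconditioned distribution, and tell it the groups in advance. Its queries reveal nothing about which future elements are live. So when it first hires from a group, the number of live elements still to come in that group is conditionally dominated by a binomial variable $X$ with parameters $k-1$ and $1/k$. We have $\mathbf E(1+X)^2\le5$.

The algorithm hires from at most $k$ groups. Its output $S$ therefore satisfies $\mathbf E\sum_g\sigma_g(S)^{1+\gamma}\le5k$. By Jensen's inequality and $1/(1+\gamma)\le1-\gamma/2$,

$$\mathbf Ef(S)\ \le\ \frac{(5k)^{1/(1+\gamma)}}{k^{1-\gamma/4}}\ \le\ 5k^{-\gamma/4}.$$

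Thus on some instance in $\mathcal E$, the expected value is at most $5k^{-\gamma/4}/(1-1/e)$. The ratio on that instance is at least

$$\frac{k^{\gamma/4}}{12}=\frac1{12}\exp\Big(\min\Big\{\frac{\rho\ln^2k}{64},\ \frac{\ln k}4\Big\}\Big).\qquad∎$$

## 4 Conclusions and further results

For monotone subadditive functions and unrestricted queries, the competitive ratio stays constant up to relative defect of order $1/(\log\log n)^2$. It then grows as $\exp(\Theta(\rho(\log\log n)^2))$. At relative defect of order $1/\log\log n$ it is already a power of $\log n$, as it is for the whole subadditive class.

The large number of queries in Theorem 1 cannot be avoided. This follows from a variant of the hidden-set constructions in [4, 13], with no restriction on the size of a query.

**Proposition 13.** *Even offline, an algorithm that makes at most $\exp(n^{1/3})$ queries has ratio $\Omega(n^{1/12})$, under some cardinality constraint, on monotone subadditive functions of defect at most $4n^{-1/12}\,\mathrm{OPT}$.*

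By Theorem 1, the same functions admit a constant-competitive online algorithm. At this level of defect, the obstacle is the number of queries alone.

Several questions remain. The constants in the exponents of Theorems 1 and 2 do not match, and for exactly submodular functions our constant is far worse than that of [1]. We do not know whether the optimal constants of [1] persist when $\rho=o(1/(\log\log n)^2)$. Matroid constraints and non-monotone objectives are also left open.

## A Omitted proofs

*Proof of Corollary 3.* Add $\delta$ to the value of every nonempty set. The new function is monotone and subadditive. Its defect is still at most $\delta$, because the indicator of being nonempty is submodular. Apply Theorem 1 with $\rho=1/\ell^2$, and let $r=O(1)$ be its ratio. The hired set has expected original value at least $\mathrm{OPT}/r-\delta$, which is at least $\mathrm{OPT}/(2r)$ when $c\le1/(2r)$. ∎

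*Proof of Lemma 4.* We may assume that $O\ne\emptyset$. By linear programming duality, the largest possible $p(O)$ is the least cost $\nu=\sum_Ta_Tf(T)$ of a fractional cover of $O$ by its subsets. Take an optimal cover, and let $a:=\sum_Ta_T\ge1$.

For $t>0$, draw $\lceil ta\rceil$ sets independently with probabilities $a_T/a$. Their union misses each element of $O$ with probability at most $\exp(-t)$. By subadditivity, its expected value is at most $(t+1)\nu$. For $t=\ln(2n)$, the union is $O$ with probability at least $1/2$, which gives the first bound.

For an integer $j\ge0$, let $G(j)$ be the least value of $\mathbf Ef(S)$ over random sets $S\subseteq O$ that miss each element with probability at most $2^{-j}$. The function $G$ is nonnegative and nondecreasing. Taking $t=2$ above gives $G(2)\le3\nu$. Also, $G(j)\ge f(O)/2$ when $j\ge\log2n$.

Apply (1) to two independent copies of a set attaining $G(j)$. Their union misses each element with probability at most $2^{-2j}$, and their intersection with probability at most $2^{-(j-1)}$. With $D(j):=G(j)-G(j-1)$, we obtain

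$$G(2j)-G(j)\ \le\ D(j)+\Delta .$$

For $j\ge2$, some $j'\in\{2j-1,2j\}$ therefore has $D(j')\le(D(j)+\Delta)/2$.

Start from $j_0=2$ and iterate this choice. Then $j_i\ge2^i+1$ and $D(j_i)\le2^{-i}D(2)+\Delta$. After $r:=\lceil\log\log2n\rceil$ steps,

$$\frac{f(O)}2\ \le\ G(j_r)\ \le\ G(2)+2D(2)+2r\Delta\ \le\ 9\nu+2r\Delta .$$

This gives the second bound. ∎

*Proof of Lemma 5.* Part (a) is immediate from the definition of $\varphi$.

Let $T$ and $T'$ attain $\varphi(u)$ and $\varphi(u')$. Checking each element separately gives

$$u(N\setminus T)+u'(N\setminus T')\ \ge\ (u\vee u')\big(N\setminus(T\cup T')\big)+(u\wedge u')\big(N\setminus(T\cap T')\big),$$

where $\wedge$ is the coordinatewise minimum. Together with subadditivity of $f$, this proves (b). Together with (1), it gives $\varphi(u)+\varphi(u')\ge\varphi(u\vee u')+\varphi(u\wedge u')-\delta$. Applying this to $Z\vee u$ and $Z\vee u'$ and using monotonicity proves (c).

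For (d), monotonicity lets us assume that all probabilities equal $1/2$. The kept part and the erased part then have the same law, and (b) applies. ∎

*Proof of Proposition 13.* Put $k:=\lceil n^{3/4}\rceil$ and $r:=n^{2/3}$, and let $O$ be a uniformly random set of size $k$. Let $f(\emptyset):=0$, and for nonempty $S$ let

$$f(S):=3r+\operatorname{median}\big\{|S\cap O|-r,\ \ k|S|/n,\ \ |S\cap O|+r\big\}.$$

This function is monotone. On nonempty sets it lies between $|S\cap O|+2r$ and $|S\cap O|+4r$, so it is subadditive and $\mathrm{OPT}\ge k$. It is within $r$ of the submodular function $|S\cap O|+3r\,\mathbf 1[S\ne\emptyset]$, so its defect is at most $4r$.

For a fixed nonempty $S$, Hoeffding's inequality shows that $f(S)=3r+k|S|/n$, except with probability at most $2\exp(-2r^2/k)$. Fix the coins of the algorithm and run it with these answers, which do not depend on $O$. By a union bound, with probability $1-O(1/n)$ the same formula is correct for all its queries and for its output. The expected value of the output is therefore $O(r+k^2/n)=O(n^{2/3})$. ∎
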